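# Large-Scale LLM Inference with Nondegenerate Workloads: Sharp Regret Rates and Order-Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GPU serving a large language model (LLM) divides its effort between *prefill*, which reads a prompt, and *decode*, which writes the answer. Lin, Han, Ding and Zhang (2026) model a cluster of $n$ such GPUs as a Markovian multiclass queueing network with impatient requests. With revenue paid at completion, they prove that their gate-and-route policy falls short of a fluid linear program (LP) by $o(n)$ per unit time. We study the smallest achievable long-run shortfall, or *regret*, in their model with at least two slots per GPU. We determine its order whenever the LP has a unique dual solution, as it does for almost all parameters. The optimal regret is $e^{-\Theta(n)}$, $\Theta(1)$, $\Theta(n^{1/3})$, $\Theta(n^{2/5})$ or $\Theta(\sqrt n)$, and an explicit test on the LP tells which. Each rate is attained by an explicit policy and matched by a lower bound for all policies. In the three middle cases, gate-and-route misses the optimal order whenever decode capacity has a positive shadow price. Without dual uniqueness we prove an $O(\sqrt n)$ upper bound.

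## 1. Introduction

LLM services run on clusters large enough that capacity is naturally planned with deterministic flows. The operator must then carry out the plan under random arrivals and service times. The revenue lost in that step measures the quality of the control policy.

**Prefill–decode contention.** Lin et al. (2026) formulate this problem for $n$ GPUs, on each of which a running prefill slows down the decodes in the same batch. Their main theorem (their Theorem 2) states that a *gate-and-route* policy earns the fluid value $R^\star$ per GPU when first $n$ and then the horizon tend to infinity. It gives no rate, and so does not distinguish a policy that wastes a bounded number of GPUs from one that wastes $\sqrt n$ of them.

**Delayed feedback.** When decode capacity is scarce, an empty slot loses output, while a waiting request may abandon after its prefill has been done. The controller therefore wants to hold the decode population at capacity. It acts mainly through prefill admissions, whose effect arrives only after a service time.

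This leads to our question: ***How much revenue must the best policy lose relative to the fluid plan, and which policy attains that order?***

**Our approach.** LP duality expresses the regret as a weighted sum of empty slots and costly queues. We hold all classes but one close to their plan and let the remaining class fill the gaps. This leaves one scalar imbalance to regulate. The regret is determined by how quickly admissions can move that imbalance, and by whether holding it fixed leaves the rest of the system stable.

**Our contributions.** All results concern the Markovian model of Section 2.

1. *Sharp regret rates.* When the LP has a unique dual solution, we find the order of the optimal regret (Theorem 2). It is bounded if at most one capacity constraint has a positive price. If both do, it is of order $n^{1/3}$, $n^{2/5}$ or $\sqrt n$, depending on the prompt and output lengths.
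2. *Policies with finite-horizon guarantees.* We construct policies attaining these rates. From any initial state with $O(n)$ jobs, the bounded and polynomial rates hold over every horizon $T$, up to $O(1/T)$ per GPU. An $O(\sqrt n)$ bound of this kind holds without dual uniqueness (Theorem 1).
3. *A limitation of gate-and-route.* Under dual uniqueness and a positive decode price, any policy whose prefill admissions ignore the decode stage loses $\Omega(n^{1/3})$. It loses $\Omega(\sqrt n)$ if both prices are positive or there is one class (Theorem 3).

### 1.1. Literature Review

The model, the LP and the division of control into a prefill gate and a decode router are due to Lin et al. (2026). Fluid-optimal scheduling of one memory-constrained GPU is studied by Ao et al. (2025) and Li et al. (2026). For a different cluster model with multi-turn sessions, Miao et al. (2026) prove an $O(\sqrt{n\log n})$ shortfall. Reassigning GPUs between phases is an established systems technique (Patel et al. 2024, Ramesh et al. 2026), and our swing GPUs are a version of it. We know of no earlier regret rates for the model of Lin et al.

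Fluid bounds can be much more accurate than $\sqrt n$. Bassamboo and Randhawa (2010) show this for overloaded queues with abandonment. Xie et al. (2025) obtain logarithmic regret in overloaded loss networks, and Bray (2026) identifies the lookahead that removes the logarithm. For restless bandits, nondegeneracy yields bounded or exponentially small gaps (Zhang and Frazier 2021, Gast et al. 2021). Hong et al. (2024) show that local instability can nevertheless force a square-root gap. Our $\sqrt n$ lower bound rests on the same mechanism.

We also borrow three ideas from control theory. Zeros in the right half-plane limit the accuracy of any regulator (Kwakernaak and Sivan 1972). A stable plant without such zeros can be controlled through a filtered inverse of its model (Garcia and Morari 1982). Saturated feedback can stabilize chains of integrators with bounded inputs (Teel 1992). Here these ideas must be carried out in a nonpreemptive network with abandonment and state-dependent speeds.

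### 1.2. Organization

Section 2 states the model, and Section 3 classifies the planning problems. Section 4 constructs the policies and states the main theorem. Section 5 treats gate-and-route, and Section 6 concludes. All proofs are in the electronic companion.

## 2. Problem Formulation

**Primitives and service parameters.** There are $n$ GPUs with $B\ge2$ slots each. A slot is empty or holds one prefill or one decode, and a GPU holds at most one prefill. A GPU is *mixed* while it holds a prefill and *solo* otherwise.

Jobs of class $i\in\{1,\dots,I\}$ arrive as a Poisson process of rate $n\lambda_i>0$ and need a prefill of rate $\mu_i$. After prefill, a job releases its slot and enters a common decode buffer, from which it can be started on any GPU. Its decode has rate $\nu_i$ while that GPU is mixed and $\rho\nu_i$ while it is solo. Waiting jobs abandon at rate $\theta_i>0$ in both buffers. All clocks are exponential and independent, and a completed decode earns $w_i>0$.

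In Lin et al., $\mu_i\propto1/P_i$ and $\nu_i\propto1/D_i$, where $P_i$ and $D_i$ are the prompt and output lengths, and $w_i=c_pP_i+c_dD_i$. We allow arbitrary positive rewards. Their iteration-time formula gives $\rho=\gamma\tau\ge1$, which we assume throughout. Put $\kappa=\rho B-(B-1)\ge1$.

**State processes.** Let $Q_{p,i}$ and $Q_{d,i}$ be the two queue lengths, $X_i$ the number of prefills, and $Y_{m,i},Y_{s,i}$ the numbers of mixed and solo decodes. Define

$$Y_i=Y_{m,i}+Y_{s,i},\quad Z_{p,i}=Q_{p,i}+X_i,\quad Z_{d,i}=Q_{d,i}+Y_i,\quad \Gamma_i=\nu_i(Y_{m,i}+\rho Y_{s,i}).$$

Dropping the class index means summing over classes. The number of empty slots is $V=Bn-X-Y$. The initial state is arbitrary, with at most $C_0n$ jobs. Positive constants $c,C$ depend only on the primitives and $C_0$, and may change from line to line.

**Admissible policies.** A policy is nonanticipating, may randomize, and starts jobs only at time $0$ and at arrival, completion and abandonment epochs. Service is first-come-first-served within each class. A running job is neither interrupted nor moved.

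**Revenue and regret.** The per-GPU reward and the cluster-wide regret are

$$R^n(T;\pi)=\frac1{nT}\,\mathbb E\int_0^T\sum_iw_i\Gamma_i\,dt,\qquad G^n(\pi)=n\Big(R^\star-\liminf_{T\to\infty}R^n(T;\pi)\Big),$$

with $R^\star$ defined next. The optimal regret is $G^n_\star=\inf_\pi G^n(\pi)$.

## 3. Fluid Approximation and Steady-State Planning

After its queue variables are eliminated, the LP of Lin et al. maximizes $\sum_iw_i\nu_i(y_{m,i}+\rho y_{s,i})$ over nonnegative occupancies subject to

$$x\le1,\quad y_m\le(B-1)x,\quad y_s\le B(1-x),\quad \nu_i(y_{m,i}+\rho y_{s,i})\le\mu_ix_i\le\lambda_i .$$

Let $R^\star$ be its value. We work with the throughput form

$$\max\Big\{\sum_iw_if_i:\ 0\le f_i\le\lambda_i,\ \ \sum_i\frac{f_i}{\mu_i}\le1,\ \ \sum_if_i\Big(\frac1{\nu_i}+\frac\kappa{\mu_i}\Big)\le\rho B\Big\},\tag{1}$$

and associate with $f$ the occupancies

$$x_i=\frac{f_i}{\mu_i},\qquad y_{m,i}=\frac{(B-1)x}{\rho B-\kappa x}\frac{f_i}{\nu_i},\qquad y_{s,i}=\frac{B(1-x)}{\rho B-\kappa x}\frac{f_i}{\nu_i}.\tag{2}$$

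Let $\alpha,\beta\ge0$ price the prefill and decode constraints of (1). The dual problem minimizes

$$\alpha+\beta\rho B+\sum_i\lambda_ir_i^+,\qquad\text{where } r_i=w_i-\frac{\alpha+\beta\kappa}{\mu_i}-\frac\beta{\nu_i}.$$

At a dual optimum, let $\mathcal I_+,\mathcal I_0,\mathcal I_-$ be the classes with $r_i>0$, $r_i=0$ and $r_i<0$. The classes in $\mathcal I_0$ are called *marginal*.

**Assumption 1 (Nondegeneracy).** *The optimal pair $(\alpha,\beta)$ is unique.*

A second dual solution forces a degenerate vertex of (1), so the assumption holds for Lebesgue-almost every $(\lambda,\mu,\nu)$.

**Proposition 1 (Structure of the plan).** *Problem (1) has value $R^\star$. Under Assumption 1:*

*(a) Some optimal $f$ has $f_i=\lambda_i$ on $\mathcal I_+$, $0<f_i<\lambda_i$ on $\mathcal I_0$ and $f_i=0$ on $\mathcal I_-$, and makes each capacity constraint tight exactly when its price is positive.*

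*(b) If some price is positive, then $\mathcal I_0\ne\emptyset$. If both are, then $\mu_i/\nu_i$ is not constant on $\mathcal I_0$.*

Under Assumption 1 we always use this $f$. Table 1 partitions the instances. Regimes 4 and 5 are disjoint by part (b).

**Table 1. Regimes and their optimal regret (Theorem 2).**

| Regime | Condition | $G^n_\star$ |
|---|---|---|
| 1 | $\beta=0$, and either $\alpha=0$ or $\mathcal I_+=\emptyset$ | $e^{-\Theta(n)}$ |
| 2a | $\alpha>0=\beta$ and $\mathcal I_+\neq\emptyset$ | $\Theta(1)$ |
| 2b | $\beta>0=\alpha$ | $\Theta(1)$ |
| 3 | $\alpha,\beta>0$, and neither of the next two holds | $\Theta(n^{1/3})$ |
| 4 | $\alpha,\beta>0$, and $\mu_i$ is constant on $\mathcal I_0$ | $\Theta(n^{2/5})$ |
| 5 | $\alpha,\beta>0$, and $\mu_i/(\nu_i+s)$ is constant on $\mathcal I_0$ for some $s>0$ | $\Theta(\sqrt n)$ |

The dual prices also identify the costly deviations from the plan. Define

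$$\Delta=\alpha(n-X)+\beta V+Q_d+\sum_{i\in\mathcal I_+}Q_{p,i}+\sum_{i\in\mathcal I_-}X_i .$$

**Proposition 2 (Loss rate).** *For any dual optimum there is a function $L\ge0$ of the state such that, for every policy and every $T>0$,*

$$\Big|\,nT\big(R^\star-R^n(T;\pi)\big)-\mathbb E\int_0^TL\,dt\,\Big|\le Cn .$$

*It satisfies $L\le C(\Delta+\sum_{i\in\mathcal I_-}Y_i)$. If $(\alpha,\beta)\ne(0,0)$, then also $L\ge c\Delta$.*

## 4. Order-Optimal Control under Bundled Charging

Our policies designate some GPUs as *fixed mixed*, each with one slot *reserved* for prefill, and some as *fixed solo*, where no prefill is started. If a fixed mixed GPU initially holds a prefill, that slot is the reserved one. A slot occupied at time $0$ takes up its role when it is released. Classes with $f_i=0$ are never admitted to either stage.

### 4.1. A Static Policy

The *static policy* dedicates to class $i$ a set of $nx_i$ reserved slots, $ny_{m,i}$ decode slots on fixed mixed GPUs and $ny_{s,i}$ slots on fixed solo GPUs. These numbers are rounded with error $O(1)$, keeping all $n$ GPUs fixed mixed if $x=1$. Each class fills its own slots whenever it can.

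**Theorem 1 (A bound for every instance).** *Let $\pi^n$ be the static policy for any optimal $f$. For all large $n$, all $T>0$ and every policy $\pi$,*

$$R^n(T;\pi)\le R^\star+\frac CT,\qquad R^n(T;\pi^n)\ge R^\star-C\Big(\frac1{\sqrt n}+\frac1T\Big).$$

We use this policy in regime 5. In regime 1 we use it with a small constant margin $\delta>0$. Class $i$ receives decode slots of total rate $(1+2\delta)nf_i$ and, if $\alpha=0$, it receives $(1+\delta)nx_i$ reserved slots. The slack constraints make this feasible.

### 4.2. A Feedback Policy

For regimes 2–4, fix a marginal class $k$, called the *filler*.

#### Static Planning

In regime 2b choose small $\varepsilon_1,\varepsilon_2>0$ with

$$\mu_k\varepsilon_1=\rho B\nu_k\varepsilon_2.\tag{3}$$

Make $\lfloor n(x-\varepsilon_1)\rfloor$ GPUs fixed mixed and $\lfloor n(1-x-\varepsilon_2)\rfloor$ fixed solo. The others are *swing* GPUs. In regimes 2a, 3 and 4 we have $x=1$; set $\varepsilon_1=\varepsilon_2=0$, so that all GPUs are fixed mixed.

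Each class $j\ne k$ with $f_j>0$ owns disjoint *stations* on the fixed GPUs:

- a prefill station of level $x_j$;
- a mixed decode station of level $y_{m,j}$;
- in regime 2b, a solo decode station of level $y_{s,j}$.

A station of level $y$ consists of $\lceil n(y+\delta)\rceil$ slots of the corresponding type. The filler may borrow at most $n(\delta+\delta')$ of them, where $0<\delta'\ll\delta\ll1$ are constants. All other slots belong to the filler. The stations fit because $f_k>0$.

#### Dynamic Control

A class-$j$ job in the decode buffer, $j\ne k$, is assigned to its mixed station with probability $\nu_jy_{m,j}/f_j$, and otherwise to its solo station. Station queues can be kept as counters, with each abandonment charged in proportion to the counters. The job actually started is then always the oldest of its class.

Let $V_d$ be the number of empty unreserved slots, and call $U=Q_d-V_d$ the *imbalance*. At time $0$ and after each event, perform three steps.

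1. **Prefill gate.** Owners fill their prefill stations, except that a marginal owner $j$ is admitted only while $X_j<nx_j+\xi_j(t)$. The filler then takes every empty reserved slot open to it.
2. **Swing rule.** While $U<0$, a filler prompt is waiting, and some swing GPU has an empty slot and no prefill, start a filler prefill there.
3. **Decode routing.** Owners fill their decode stations. The filler then takes every empty unreserved slot open to it, including those on swing GPUs.

**Quota feedback.** We set $\xi_i\equiv0$ for $i\notin\mathcal I_0$, and $\xi\equiv0$ in regime 2. For regimes 3 and 4, consider the polynomials

$$\ell_i(s)=\mu_i(s+\nu_k)-\mu_k(s+\nu_i),\qquad i\in\mathcal I_0\setminus\{k\}.$$

By Proposition 1(b), they do not all vanish at $0$. In regime 4 they are constants, so some combination $\ell=\sum_ia_i\ell_i$ equals $1$; put $m=2$. In regime 3 they are not all constant and have no common positive root. Some combination is therefore $\ell(s)=s+s_0$ with $s_0>0$; put $m=1$.

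For large constants $\omega$ and $K$, chosen in that order, set

$$g=n^{m/(2m+1)},\qquad\Lambda=n/g,\qquad h=Kn^{-1/(2m+1)} .$$

Write $\partial=d/dt$, and let $\operatorname{sat}$ denote truncation to $[-1,1]$. The controller integrates, from zero initial conditions,

$$\begin{gathered}e=Z_d-(B-1)n+u-v,\qquad u'=-\omega\big(u+\Lambda\operatorname{sat}(e/g)\big),\\ (1+h\partial)^mv=u,\qquad \ell(\partial)\psi=v .\end{gathered}\tag{4}$$

The quota corrections are

$$\xi_i=a_i(\partial+\nu_i)(\partial+\nu_k)\psi\quad(i\in\mathcal I_0\setminus\{k\}),\qquad \xi_k=-\sum_{i\ne k}\xi_i.\tag{5}$$

Here $u$ is the desired correction to the decode population and $v$ is a smoothed version of it. Equation (5) gives the change in the prefill mix that produces $v$.

**Theorem 2 (Sharp regret rates).** *Let Assumption 1 hold, and let $\pi^n$ be the policy assigned above to the regime of the instance. Put $g_n=1,\ 1,\ n^{1/3},\ n^{2/5},\ n^{1/2}$ in regimes 1 to 5, respectively. For all large $n$,*

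$$e^{-Cn}\le G^n_\star\le G^n(\pi^n)\le e^{-cn}\quad\text{in regime 1},$$

$$c\,g_n\le G^n_\star\le G^n(\pi^n)\le C\,g_n\quad\text{in regimes 2–5}.$$

*In every regime and for every $T>0$,*

$$R^n(T;\pi^n)\ge R^\star-C\Big(\frac{g_n}n+\frac1T\Big).$$

Informally, the exponents arise as follows. Over a time $h$, the decode population receives noise of size $\sqrt{nh}$. Without preemption, the prefill mix can change by only $O(nh)$, which moves the decode population by $O(nh^2)$. These balance at size $n^{1/3}$. If the marginal prompts have equal lengths, the response is only $O(nh^3)$, and the balance is at $n^{2/5}$. In regime 5, a change of mix has opposite short-run and long-run effects, and holding the population fixed is unstable.

**Example.** With two marginal classes and both prices positive, regimes 3, 4 and 5 correspond to $(P_1-P_2)(D_1/P_1-D_2/P_2)$ being negative, zero and positive. Take $B=\rho=2$, $\mu_i=1/P_i$, $\nu_i=1/D_i$, $\lambda=(1,1)$ and $w_i=4P_i+D_i$. Consider the three workloads whose pairs $(P_i,D_i)$ are

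$$\{(1,2),(2,1)\},\qquad\{(2,1),(2,3)\},\qquad\{(2,1),(3,4)\}.$$

All have the unique prices $\alpha=\beta=1$ and the value $R^\star=5$. Their optimal regrets are of order $n^{1/3}$, $n^{2/5}$ and $n^{1/2}$.

## 5. Extension: The Cost of Ignoring the Decode Stage

Call a policy *decode-blind* if the times, classes and locations of its prefill admissions are determined by the past of the prefill stage and independent randomization. The gate-and-route policy of Lin et al., started empty, is decode-blind. It reserves its prefill slots permanently, and its gate reads only prefill occupancies and queues.

**Theorem 3 (Decode-blind policies).** *Let Assumption 1 hold with $\beta>0$. For all large $n$, every decode-blind policy has $G^n(\pi)\ge cn^{1/3}$. If also $\alpha>0$ or $I=1$, then $G^n(\pi)\ge c\sqrt n$.*

Thus in regimes 2b, 3 and 4, the regret of gate-and-route exceeds that of our policy by a factor that grows polynomially in $n$.

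## 6. Conclusions

For nondegenerate instances of the Markovian model, the dual prices and the marginal classes determine the order of the optimal regret. With one priced constraint, the loss can be kept bounded as the cluster grows. With two, it must grow, and its exponent depends on how the prefill mix affects the decode population. We have not determined the leading constants, the exact order for degenerate instances, or the effect of nonexponential service times.

## References

Ao R, Luo G, Simchi-Levi D, Wang X (2025) Optimizing LLM inference: Fluid-guided online scheduling with memory constraints. arXiv:2504.11320.

Bassamboo A, Randhawa RS (2010) On the accuracy of fluid models for capacity sizing in queueing systems with impatient customers. *Oper. Res.* 58(5).

Bray RL (2026) The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$. arXiv:2601.14538.

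Garcia CE, Morari M (1982) Internal model control. 1. A unifying review and some new results. *Ind. Eng. Chem. Process Des. Dev.* 21(2).

Gast N, Gaujal B, Yan C (2021) LP-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.

Goldman AJ, Tucker AW (1956) Theory of linear programming. *Linear Inequalities and Related Systems* (Princeton University Press).

Hong Y, Xie Q, Chen Y, Wang W (2024) Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

Kwakernaak H, Sivan R (1972) The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Trans. Automat. Control* 17(1).

Li Z, Wang S, Si N (2026) Asymptotic optimality of $c\mu$-rule for LLM inference scheduling under memory constraint. arXiv:2611.04807.

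Lin R, Han Z, Ding Z, Zhang J (2026) Large-scale LLM inference with heterogeneous workloads: Prefill-decode contention and asymptotically optimal control. arXiv:2602.02987.

Miao S, Nie T, Zhou Y, Yuan S, Lu Y, Zhu Y (2026) Routing and cache retention for multi-turn LLM inference: Theory and implementation. arXiv:2611.34584.

Patel P, et al. (2024) Splitwise: Efficient generative LLM inference using phase splitting. *Proc. ISCA*.

Ramesh K, et al. (2026) FluidPD: In-place elasticity for SLO-aware prefill-decode disaggregated LLM serving. arXiv:2610.06917.

Teel AR (1992) Global stabilization and restricted tracking for multiple integrators with bounded controls. *Systems Control Lett.* 18(3).

Xie X, Gurvich I, Küçükyavuz S (2025) Dynamic allocation of reusable resources: Logarithmic regret in overloaded networks. *Oper. Res.*, doi:10.1287/opre.2022.0429.

Zhang X, Frazier PI (2021) Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.

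---

# Electronic Companion

## EC.1. Notation and a Drift Lemma

For a process $J$, the drift $\mathcal AJ$ is its derivative between events plus its expected jump per unit time. Under every policy,

$$\mathcal AZ_{p,i}=n\lambda_i-\mu_iX_i-\theta_iQ_{p,i},\qquad\mathcal AZ_{d,i}=\mu_iX_i-\Gamma_i-\theta_iQ_{d,i}.\tag{EC.1}$$

Let $N=Z_p+Z_d$. Since $\mathcal A(2Z_p+Z_d)\le Cn-cN$, we have $\sup_t\mathbb EN(t)\le Cn$. The total event rate is at most $C(n+N)$, so its mean is at most $Cn$. On finite horizons, $N$ is bounded by $C_0n$ plus a Poisson variable, which justifies our uses of Dynkin's formula.

For a given $n$ and policy, take horizons $T_j\to\infty$ attaining the limit inferior in $G^n(\pi)$, and write

$$\langle J\rangle=\lim_j\frac1{T_j}\,\mathbb E\int_0^{T_j}J\,dt .$$

We pass to a subsequence on which the countably many averages used below converge.

Call a process $J$ *small* if $\mathbb EJ(t)^2\le C(n+n^2e^{-ct})$ for all $t$ and all large $n$. Call it *negligible* if, in addition, $\mathbb E\int_0^T|J|\,dt\le C(T+n)$ for all $T$. Both properties are preserved by finite sums and by domination.

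**Lemma EC.1.** *Let $b$ be small. Let $J$ be adapted and absolutely continuous between events, with $|J|\le C(n+N)$ and uniformly bounded jumps.*

*(a) If $\mathcal AJ\le-cJ+b$ on $\{J>0\}$, then $J^+$ is small.*

*(b) If $\mathcal AJ\le-c(n+J)+b$ on $\{J>0\}$, then $J^+$ is negligible.*

*(c) The processes $(|b|-cn)^+$ and $n\mathbf 1\{|b|\ge cn\}$ are negligible.*

*In (a) and (b), it suffices that the jumps be bounded above by uniformly bounded quantities, with the drift computed from these upper bounds.*

*Proof.* The function $(z^+)^2$ is nondecreasing, and $((z+j)^+)^2\le(z^+)^2+2z^+j+j^2$. In case (a), Young's inequality therefore gives

$$\mathcal A(J^+)^2\le-c(J^+)^2+Cb^2+C(n+N).$$

Take expectations and apply Gronwall's inequality. In case (b), the right side has the further term $-2cnJ^+$, and integration gives $n\,\mathbb E\int_0^TJ^+dt\le C(nT+n^2)$. Both processes in (c) are at most $C\min(|b|,b^2/n)$. ∎

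If $J\le Cn$, the hypothesis of (b) follows from $\mathcal AJ\le-cn+b$ on $\{J>0\}$.

Under our policies, a *legacy* job is one still in the slot it held at time $0$, or one that belongs to a class with $f_i=0$ and is past the prefill queue. Their number $N_0(t)$ is at most $C_0n$ and has mean at most $Cne^{-ct}$. Hence $N_0$ is negligible.

## EC.2. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* At a feasible point of the occupancy LP, the rates $f_i=\nu_i(y_{m,i}+\rho y_{s,i})$ satisfy $f_i\le\mu_ix_i\le\lambda_i$ and

$$\sum_i\frac{f_i}{\nu_i}\le\rho B-\kappa x\le\rho B-\kappa\sum_i\frac{f_i}{\mu_i}.$$

Thus $f$ is feasible for (1). Conversely, (2) turns a feasible $f$ into feasible occupancies with the same reward.

By the theorem of Goldman and Tucker (1956), a feasible bounded LP has an optimal primal–dual pair in which each inequality is slack exactly when its multiplier is zero. At a dual optimum, the multipliers of $f_i\le\lambda_i$ and $f_i\ge0$ are $r_i^+$ and $r_i^-$. This proves (a).

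If (b) failed, some nonzero direction would move only the positive coordinates of $(\alpha,\beta)$ and leave $r_i$ unchanged on $\mathcal I_0$. The dual objective would be affine, hence constant, on a short segment centered at its minimizer. This contradicts Assumption 1. ∎

*Proof of Proposition 2.* Put $p_i=(\alpha+\beta\kappa)/\mu_i$ and $\phi_i=\max\{r_i+p_i,\,p_i/2\}$, and let $\Phi=\sum_i(r_i^+Z_{p,i}+\phi_iZ_{d,i})$. The unused decode capacity

$$\tilde V=\rho Bn-\kappa X-\sum_i\frac{\Gamma_i}{\nu_i}=\big[(B-1)X-Y_m\big]+\rho\big[B(n-X)-Y_s\big]\tag{EC.2}$$

lies between $V$ and $\rho V$. Define $L=nR^\star-\sum_iw_i\Gamma_i-\mathcal A\Phi$. Strong duality and (EC.1) give

$$L=\alpha(n-X)+\beta\tilde V+\sum_i\Big[r_i^+\theta_iQ_{p,i}+\phi_i\theta_iQ_{d,i}+(r_i^++p_i-\phi_i)\mu_iX_i+(\phi_i-r_i-p_i)\Gamma_i\Big].$$

If $r_i\ge0$, the last two coefficients vanish. If $r_i<0$, then $p_i>0$, the coefficient of $X_i$ is positive, and that of $\Gamma_i$ is nonnegative. If $(\alpha,\beta)\ne(0,0)$, every $\phi_i$ is positive. This proves the bounds on $L$. The remaining claim follows from Dynkin's formula and $0\le\mathbb E\Phi(t)\le Cn$. ∎

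In particular, $G^n(\pi)=\langle L\rangle$.

## EC.3. Proof of Theorem 1

The first inequality follows from Proposition 2.

Under the static policy, let $K_i$ be the number of reserved slots of class $i$, and put $J=K_i-Z_{p,i}$. On $\{J>0\}$ we have $Q_{p,i}\le N_0$. Since $\mu_ix_i\le\lambda_i$, it follows that $\mathcal AJ\le-\mu_iJ+C(1+N_0)$ there. Thus $J^+$ is small, and so is $X_i-nx_i$.

When $Q_{d,i}>0$, all decode slots of class $i$ are busy. Since $\rho\ge1$, they are released at total rate at least $nf_i-C(1+N_0)$. Hence $\mathcal AQ_{d,i}\le-\theta_iQ_{d,i}+\text{small}$, and $Q_{d,i}$ is small. Integrating (EC.1) yields

$$\mathbb E\int_0^T\Gamma_i\,dt\ge\mathbb E\int_0^T(\mu_iX_i-\theta_iQ_{d,i})\,dt-Cn\ge nf_iT-C(\sqrt n\,T+n).$$

Multiply by $w_i$ and sum. ∎

## EC.4. Proof of Theorem 2: Upper Bounds

Regime 5 is covered by Theorem 1. By Proposition 2, the finite-horizon bound in the other regimes follows from $\mathbb E\int_0^TL\,dt\le C(g_nT+n)$. Letting $T\to\infty$ then bounds the regret in regimes 2–4.

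### Regime 1

For each class with $f_i>0$, consider the following processes, with constants rounded to integers.

- If $\alpha=0$, let $J=Z_{p,i}-(1+\delta/2)nx_i$. On $\{J>0\}$, prefills finish at rate at least $(1+\delta/2)n\lambda_i-C(1+N_0)$.
- If $\alpha>0$, then $f_i<\lambda_i$; let $J=n(x_i+\delta)-Z_{p,i}$. On $\{J>0\}$, jobs leave the prefill stage at rate at most $n(f_i+\theta_i\delta)+C(1+N_0)$.
- Let $J=Z_{d,i}-K_{d,i}+\delta'n$, where $K_{d,i}$ counts the decode slots of class $i$ and $\delta'\ll\delta$. On $\{J>0\}$, at most $\delta'n+N_0$ of these slots are empty. Decodes then finish at rate at least $(1+3\delta/2)nf_i-CN_0$, while jobs enter at rate at most $(1+\delta)nf_i+C(1+N_0)$.

For small $\delta$, each of these satisfies $\mathcal AJ\le-c(n+J)+CN_0$ on $\{J>0\}$; abandonment supplies the term $-cJ$ when $J$ is large. The margins in the definitions give $L\le C\sum_J(J-cn)^++CN_0$. Thus $L$ is negligible.

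For the long-run bound, note that $\langle N_0\rangle=0$, so we may disregard times with $N_0>0$. Each $J$ has unit jumps, and its upward rate is at most $Cn$ on $\{J\ge0\}$. On $\{J>0\}$ its downward rate is at least $cn$ and at least $1+c$ times its upward rate.

Let $\upsilon_j$ be the average rate of crossings from $j$ to $j+1$. Crossings in the two directions balance, so for $j\ge0$,

$$\upsilon_j\ge(1+c)\upsilon_{j+1},\qquad\upsilon_j\ge cn\langle\mathbf 1\{J=j+1\}\rangle,\qquad\upsilon_0\le Cn .$$

Hence $\langle\mathbf 1\{J=j\}\rangle\le Ce^{-cj}$ for $j\ge1$. The second moments of $J^+$ are bounded in time, so we may sum over $j$. This gives $\langle L\rangle\le e^{-cn}$ for large $n$.

### Station estimates for regimes 2–4

Define $\zeta_i$ by $\zeta_i'=\mu_i\xi_i-\nu_i\zeta_i$ and $\zeta_i(0)=0$.

**Lemma EC.2.** *There is $\varepsilon_0>0$ with the following property. Suppose that $\sum_i\xi_i=0$, that $|\xi_i|$ has a deterministic $o(n)$ bound, and that $\xi_i$ is Lipschitz with $|\xi_i'|\le\varepsilon_0n$. Then:*

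*(a) For $j\ne k$, $X_j=nx_j+\xi_j+\text{small}$. The number of filler prefills on fixed GPUs is $n(x_k-\varepsilon_1)+\xi_k+\text{small}$. A decode station of class $j$ and level $y$ holds $ny+\zeta_j+\text{small}$ owner jobs.*

*(b) The following are negligible: $Q_{p,i}$ for $i\in\mathcal I_+$; $n\mathbf 1\{Q_{p,i}\le1\}$ for $i\in\mathcal I_0$; $Q_{d,i}$ for $i\ne k$; the number of fixed mixed GPUs without a prefill; and $\min(Q_d,V_d)$.*

*Proof.* For classes with $f_i=0$, the relevant counts are at most $N_0$. We treat the others in five steps.

*Step 1: a station without a quota.* Consider a station of class $j$ and level $y$, with owner queue $Q$ and nonlegacy owner occupancy $\hat Y$. Suppose that owner and filler jobs have rates $\nu$ and $\nu'$ in all but a negligible number of slots. Suppose also that the arrival intensity is $n\nu y+\mu_j\xi_j+\text{small}$, where either $\xi_j\equiv0$ or $\nu=\nu_j$.

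When $Q>0$, the station is full and every released slot goes to the owner. The release rate is affine in the number of filler jobs, which lies in $[0,n(\delta+\delta')]$ apart from legacy jobs. The rate is therefore at least

$$n\nu y+n\min\{\nu\delta,\ \nu'\delta-\nu\delta'\}-\text{small}.$$

Choose $\delta'$ so that the minimum is positive for all stations. Then $\mathcal AQ\le-c(n+Q)+\text{small}$ on $\{Q>0\}$, so $Q$ is negligible.

Consequently $J=\hat Y+Q-ny-\zeta_j$ satisfies $\mathcal AJ=-\nu J+\text{small}$. Lemma EC.1(a), applied to $\pm J$, gives $\hat Y=ny+\zeta_j+\text{small}$. This step applies at once to the prefill stations of the classes in $\mathcal I_+$.

*Step 2: marginal classes stay backlogged.* Choose $\eta>0$ with $2\eta\mu_i+3\eta\theta_i<\lambda_i-f_i$ on $\mathcal I_0$, and take $\delta,\varepsilon_1,\varepsilon_2<\eta/2$. Let $i\in\mathcal I_0$, and suppose that for some small $b\ge0$,

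$$X_i\le n(x_i+\eta)+b\ \text{ always},\qquad X_i\ge n(x_i-\eta)-b\ \text{ when }Q_{p,i}>0.\tag{EC.3}$$

Put $J=n(x_i+2\eta)-Z_{p,i}$. On $\{J>0\}$ we have $X_i\le n(x_i+2\eta)$ and $Q_{p,i}\le3\eta n+b$, so $\mathcal AJ\le-cn+\theta_ib$. Thus $J^+$ is small. Since $Q_{p,i}\ge\eta n-J^+-b$, Lemma EC.1(c) shows that $n\mathbf 1\{Q_{p,i}\le1\}$ is negligible.

For $i\ne k$, the upper bound in (EC.3) follows from the size of the station. The lower bound holds because a prompt waits only if, at the last event, the station was full or the quota was met.

*Step 3: quotas are tracked.* Let $i\in\mathcal I_0\setminus\{k\}$ and $J=nx_i+\xi_i-X_i$. The jumps of $J$ are at most $1$. Suppose that $J>0$ and $Q_{p,i}\ge2$, so that an owner prefill finishing in the station is replaced immediately.

If the station has an empty slot, every arrival triggers an admission. If it has none, at least $\delta n/2$ of its slots hold other jobs, each of which is replaced by an owner when it finishes. In both cases, the drift computed from these bounds on the jumps is at most

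$$-c_0n+\varepsilon_0n+CN_0,$$

where $c_0>0$ does not depend on $\xi$. Dropping the condition $Q_{p,i}\ge2$ adds at most $Cn\mathbf 1\{Q_{p,i}\le1\}$. For $\varepsilon_0<c_0/2$, the process $J^+$ is therefore negligible.

For the other direction, $\tilde J=(-J-1)^+-1$ never jumps upward. On $\{\tilde J>0\}$ its drift is at most $-\mu_iX_i+\varepsilon_0n\le-cn$, provided $\varepsilon_0<f_i/2$. Hence $J^-$ is negligible too.

*Step 4: filler prefills.* If the filler has reached its borrowing limit in a station, that station has at most $(n(y-\delta')-\hat Y)^++2$ empty slots. By Lemma EC.1(c), this is negligible whenever $\hat Y=ny+o(n)+\text{small}$.

Steps 1 and 3 thus show that, when $Q_{p,k}>0$, only a negligible number of reserved slots lack a prefill. In that case $X_k\ge n(x_k-\varepsilon_1)-o(n)-\text{small}$. At all times $X\le n(x+\varepsilon_2)+1+N_0$, so $X_k\le n(x_k+\varepsilon_2)+o(n)+\text{small}$.

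Hence (EC.3) holds for $k$. By Step 2, the number of fixed mixed GPUs without a prefill is negligible. Subtracting the other classes from the number of reserved slots gives the filler count in (a).

*Step 5: decode stations.* Decodes on fixed GPUs now have their nominal rates outside a negligible number of slots. The estimates on $X_j$ give the arrival intensities required in Step 1, which therefore applies to every decode station.

Finally, if $Q_{d,k}=0$, then $Q_d=\sum_{i\ne k}Q_{d,i}$, and this sum is negligible. If $Q_{d,k}>0$, every empty unreserved slot lies in a station where the filler has reached its limit, and the bound in Step 4 applies. So $\min(Q_d,V_d)$ is negligible. ∎

We have $Q_d=U^++\min(Q_d,V_d)$ and $V_d=U^-+\min(Q_d,V_d)$. Lemma EC.2 and Proposition 2 therefore give

$$L\le C(U^++\beta U^-)+\text{negligible}.\tag{EC.4}$$

When $\alpha>0$, we also have $U=Z_d-(B-1)n+O(N_0)$. In that case put $d=Z_d-\sum_i(ny_{m,i}+\zeta_i)$. The contributions of the classes $i\ne k$ to both $d$ and $\mathcal Ad$ are small, and $Y_s\le B(n-X)$ is negligible. Thus (EC.1) gives

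$$\mathcal Ad=-\nu_kd+(\nu_k-\theta_k)U^++\text{small}.\tag{EC.5}$$

### Regime 2a

Here $\xi\equiv0$ and $U=d-\sigma n+O(N_0)$, where $\sigma=B-1-y_m>0$. By (EC.5), $\mathcal Ad\le-\min(\nu_k,\theta_k)d+\text{small}$ on $\{d>0\}$. So $d^+$ is small, and $U^+$ is negligible by Lemma EC.1(c). By (EC.4), $L$ is negligible.

### Regime 2b

Consider $U^-$, $Q_{p,k}$, and the number of swing GPUs with an empty slot and no prefill. After each decision, one of these is zero. An event raises each by at most one, and a start under the swing rule lowers each by one. So the rule acts at most once per event, and $U$ has bounded jumps.

By Lemma EC.2, prefills on fixed GPUs finish at rate $n(\sum_if_i-\mu_k\varepsilon_1)+\text{small}$. If all empty decode slots on fixed GPUs held filler jobs, decodes there would finish at rate

$$n\Big(\sum_if_i-(B-1)\nu_k\varepsilon_1-\rho B\nu_k\varepsilon_2\Big)+\text{small},$$

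because the decode constraint is tight. By (3), the first rate exceeds the second by $(B-1)\nu_k\varepsilon_1n+\text{small}$.

Apart from legacy jobs and starts under the swing rule, $U$ changes as follows. It rises by one at a prefill completion on a fixed GPU. It is unchanged at a prefill completion on a swing GPU. It falls by one at a decode completion or an abandonment from the decode buffer.

On $\{U>0\}$, the next event cannot trigger the swing rule, and $V_d=\min(Q_d,V_d)$. A full swing GPU without legacy jobs finishes decodes at rate at least $(B-1)\nu_k$. Hence

$$\mathcal AU\le(B-1)\nu_k\varepsilon_1n-(B-1)\nu_k(\varepsilon_1+\varepsilon_2)n-cU+\text{small}\le-c(n+U)+\text{small}.$$

On $\{U<0\}$ we have $Q_d=\min(Q_d,V_d)$. Let $S$ count the prefills on swing GPUs. If a filler prompt is waiting, the completion of such a prefill triggers a new one and raises $U$. A decode completion on a solo swing GPU also triggers a prefill, and leaves $U$ unchanged. Since $n\mathbf 1\{Q_{p,k}\le1\}$ is small,

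$$\mathcal AU\ge(B-1)\nu_k(\varepsilon_1n-S)+\mu_kS-\text{small}.$$

The main term is affine in $S\in[0,(\varepsilon_1+\varepsilon_2)n+2]$. It equals $(B-1)\nu_k\varepsilon_1n$ at $S=0$ and, by (3), $(\kappa\nu_k+\mu_k)\varepsilon_2n$ at $S=(\varepsilon_1+\varepsilon_2)n$. It is therefore at least $cn$.

Lemma EC.1(b), applied to $\pm U$, shows that $U$ is negligible. So is $L$.

### Regimes 3 and 4

*Step 1: the quotas satisfy Lemma EC.2.* By (4), $|u|\le\Lambda$ and $|u'|\le2\omega\Lambda$. With zero initial condition, the filter $(1+h\partial)^{-1}$ has supremum-norm gain at most $1$, and $\partial(1+h\partial)^{-1}$ has gain at most $2/h$. The filter commutes with $\partial$ on functions vanishing at $0$. Therefore

$$|v|\le\Lambda,\qquad|v-u|\le2m\omega\Lambda h=O(g),\qquad|\partial^{j+1}v|\le2\omega\Lambda(2/h)^j\quad(0\le j\le m).$$

Either $\psi=v$ and $m=2$, or $\psi'+s_0\psi=v$ with $s_0>0$ and $m=1$. In both cases, once $h\le1$, equation (5) gives

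$$|\xi_i|\le C\Lambda h^{1-m}=o(n),\qquad|\xi_i'|\le C\Lambda h^{-m}=Cn/K^m,$$

with $C$ independent of $K$. Given $\omega$, choose $K$ so that $C/K^m\le\varepsilon_0$.

*Step 2: the quotas produce $v$.* Uniqueness for the equations defining $\zeta$ gives

$$\zeta_i=a_i\mu_i(\partial+\nu_k)\psi\quad(i\in\mathcal I_0\setminus\{k\}),\qquad\zeta_k=-\mu_k\sum_ia_i(\partial+\nu_i)\psi .$$

Hence $\sum_i\zeta_i=\ell(\partial)\psi=v$. Since $y_m=B-1$, we obtain $e=d+u$ and $U=e+O(g+N_0)$. As $g\le\sqrt n$, equation (EC.5) becomes

$$\mathcal Ad=\Psi+b,\qquad\mathcal Ae=\Psi+b+u',\qquad\Psi=-\nu_kd+(\nu_k-\theta_k)e^+,$$

with $b$ small.

*Step 3: a Lyapunov function.* Put $\chi=\Lambda|e|+eu$. Since $|u|\le\Lambda$, we have $\chi\ge2(eu)^+$. From $e=d+u$ we get

$$-eu\le d^2/4,\qquad e^2=d^2+2eu-u^2,\qquad de=e^2-eu=d^2+eu-u^2 .$$

Consequently,

$$\Lambda|e|\le d^2+\chi,\qquad e^2\le d^2+\chi,\qquad-\chi\le de\le d^2+\chi.\tag{EC.6}$$

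Treating $e\le0$ and $e>0$ separately, we deduce

$$d\,\Psi\le-\min(\nu_k,\theta_k)d^2+C_1\chi,\qquad e\,\Psi\le C_1(d^2+\chi),$$

where $C_1$ depends only on $\nu_k$ and $\theta_k$. Also $e\operatorname{sat}(e/g)\ge|e|-g$ and $\Lambda g=n$, so $eu'\le-\omega\chi+\omega n$.

Choose first $A$ and then $\omega$, depending only on $\nu_k$ and $\theta_k$, so that

$$2Ad\,\Psi+2e\,\Psi+2eu'\le-2(d^2+\chi)+2\omega n .$$

Let $W=Ad^2+e^2$. Both $d$ and $e$ have unit jumps, so Young's inequality and (EC.6) give

$$\mathcal AW\le-(d^2+\chi)+Cb^2+C(n+N).\tag{EC.7}$$

Because $W\le C(d^2+\chi)$, it follows that $\mathbb EW(t)\le C(n+n^2e^{-ct})$.

*Step 4: integration.* Choose $t_0=C\log n$ so that $\mathbb EW(t)+\mathbb Eb(t)^2\le Cn$ for $t\ge t_0$. The bound on $\mathbb EW$ gives

$$\mathbb E\int_0^{t_0}|e|\,dt\le C(\sqrt n\log n+n)\le Cn .$$

For $T>t_0$, integrating (EC.7) and using (EC.6) gives

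$$\mathbb E\int_{t_0}^T|e|\,dt\le\frac{Cn(1+T)}\Lambda=Cg(1+T).$$

By (EC.4), $\mathbb E\int_0^TL\,dt\le C(gT+n)$. Since $g=g_n$, the upper bounds are proved. ∎

## EC.5. Proof of Theorem 2: Lower Bounds

Fix any policy and write $G=G^n(\pi)$. We may assume $G\le nR^\star/2$. Then $\langle\Gamma\rangle\ge cn$, and $\langle X\rangle\ge cn$ by (EC.1). If some price is positive, Proposition 2 gives $\langle\Delta\rangle\le CG$.

### Regime 1

If $\alpha=0$, the formula for $L$ gives $L\ge cQ_{p,1}\ge c\mathbf 1\{Z_{p,1}>n\}$. The process $Z_{p,1}$ stochastically dominates an infinite-server queue with arrival rate $n\lambda_1$ and service rate $\max(\mu_1,\theta_1)$.

If $\alpha>0$, then $L\ge\alpha\mathbf 1\{Z_p=0\}$. The process $Z_p$ is dominated by an infinite-server queue with arrival rate $n\sum_i\lambda_i$ and service rate $\min_i\min(\mu_i,\theta_i)$.

Both comparison queues have Poisson limiting laws with mean proportional to $n$. Each relevant event has probability at least $e^{-Cn}$ under that law, so $G\ge e^{-Cn}$.

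### Regime 2

In regime 2a, fix $j\in\mathcal I_+$, and let $\mathcal S_0=\{X=n,\,Q_{p,j}=0\}$ and $\mathcal S_1=\{X=n,\,Q_{p,j}\ge1\}$. The system moves from $\mathcal S_0$ to $\mathcal S_1$ at rate $n\lambda_j$. Leaving $\mathcal S_1$ requires a prefill completion or the abandonment of the last waiting class-$j$ prompt, so it occurs at rate at most $Cn$.

Balancing entries and exits gives $\langle\mathbf 1_{\mathcal S_0}\rangle\le C\langle\mathbf 1_{\mathcal S_1}\rangle\le CG$. Since $1\le\mathbf 1_{\mathcal S_0}+(n-X)+Q_{p,j}$, we conclude that $G\ge c$.

In regime 2b, let $\mathcal S_0=\{Q_d=V=0\}$. Let $\mathcal S_1$ be the set of states with $Q_d=0$ and an empty slot on a mixed GPU. From $\mathcal S_0$, a decode finishes on a mixed GPU at rate at least $cX$. No action can refill its slot, so the system enters $\mathcal S_1$. It can leave $\mathcal S_1$ only at a prefill completion.

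Thus $\langle X\mathbf 1_{\mathcal S_0}\rangle\le Cn\langle V\rangle\le CnG$. Since $X\le X\mathbf 1_{\mathcal S_0}+n(Q_d+V)$ and $\langle X\rangle\ge cn$, we again get $G\ge c$.

### Regimes 3 and 4

**Lemma EC.3.** *Let $1/n\le h\le1$. Let $M_t$ be a sum of integrals over $(t,t+h]$, with bounded deterministic integrands, against the compensated completion processes. Suppose that the integrands for decode completions have absolute value at least $c$. If $A_t$ is known at time $t$ and has bounded mean absolute value, then*

$$\langle|A_t+M_t|\rangle\ge c\sqrt{nh}.$$

*Proof.* Distinct completion processes have no common jumps, so $\langle M_t^2\rangle\ge ch\langle\Gamma\rangle\ge cnh$. Their intensities are at most $Cn$, so the Burkholder–Davis–Gundy inequality gives $\mathbb EM_t^4\le C(nh)^2$. By Hölder's inequality,

$$\langle|M_t|\rangle\ge\langle M_t^2\rangle^{3/2}\langle M_t^4\rangle^{-1/2}\ge c\sqrt{nh}.$$

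The conditional Jensen inequality gives $\mathbb E|A_t|\le\mathbb E|A_t+M_t|$. Hence $\mathbb E|M_t|\le2\mathbb E|A_t+M_t|$. ∎

Write $\operatorname{err}(z)$ for a process whose absolute value has time average at most $Cz$. When $\alpha,\beta>0$, the definitions and $Y_s\le B(n-X)$ give

$$Z_d-(B-1)n=Q_d-V+(n-X)=O(\Delta),\qquad\Gamma_i=\nu_iZ_{d,i}+O(\Delta).\tag{EC.8}$$

Each of $X_i,Y_{m,i},Y_{s,i}$ changes by at most $B$ per service start or completion. Starts exceed completions by at most $Bn$, and completions occur at rate at most $Cn$. So for any fixed linear combination $F$ of these variables, possibly plus a constant,

$$\sup_{0\le z\le h}|F(t+z)-F(t)|=\operatorname{err}(nh).\tag{EC.9}$$

Take $F=\sum_i(\mu_iX_i-\Gamma_i)$. Abandonments from the decode buffer occur at average rate $O(G)$, so

$$Z_d(t+h)=Z_d(t)+\int_t^{t+h}F(z)\,dz+M_t+\operatorname{err}(Gh),\tag{EC.10}$$

with $M_t$ as in Lemma EC.3. By (EC.9), the integral is $hF(t)+\operatorname{err}(nh^2)$. Lemma EC.3 and (EC.8) now give

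$$c\sqrt{nh}\le CG+Cnh^2.\tag{EC.11}$$

Taking $h=\varepsilon n^{-1/3}$ with a small constant $\varepsilon$ proves $G\ge cn^{1/3}$.

In regime 4, let $\mu$ be the common value of $\mu_i$ on $\mathcal I_0$. Then $F=F_1+O(\Delta)$, where

$$F_1=\mu n+\sum_{i\in\mathcal I_+}(\mu_i-\mu)Z_{p,i}-\sum_i\nu_iZ_{d,i}.$$

The increments of $F_1$ consist of abandonment terms of average rate $O(G)$, a martingale with variance rate $O(n)$, and the integral of

$$F_2=\sum_{i\in\mathcal I_+}(\mu_i-\mu)(n\lambda_i-\mu_iX_i)-\sum_i\nu_i(\mu_iX_i-\Gamma_i).$$

Applying (EC.9) to $F_2$ gives

$$\int_t^{t+h}F(z)\,dz=hF_1(t)+\tfrac12h^2F_2(t)+\operatorname{err}\big(nh^3+h\sqrt{nh}+Gh\big).$$

Substituting in (EC.10) and using Lemma EC.3 yields

$$c\sqrt{nh}\le CG+Cnh^3+Ch\sqrt{nh}.$$

Taking $h=\varepsilon n^{-1/5}$ proves $G\ge cn^{2/5}$.

### Regime 5

Let $q$ be the common value of $\mu_i/(\nu_i+s)$ on $\mathcal I_0$. Define

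$$W=\sum_i\frac{Z_{d,i}-ny_{m,i}}{\nu_i+s}+\sum_{i\in\mathcal I_+}\sigma_i(Z_{p,i}-nx_i),\qquad\sigma_i=\frac{\mu_i/(\nu_i+s)-q}{\mu_i+s}.$$

By (EC.1) and (EC.8), the following hold up to $O(\Delta)$:

$$\mathcal AZ_{d,i}=\mu_i(X_i-nx_i)-\nu_i(Z_{d,i}-ny_{m,i}),\qquad\sum_i(Z_{d,i}-ny_{m,i})=0,$$

$$\mathcal AZ_{p,i}=-\mu_i(Z_{p,i}-nx_i)\quad(i\in\mathcal I_+),$$

$$\sum_i\frac{\mu_i(X_i-nx_i)}{\nu_i+s}=\sum_{i\in\mathcal I_+}\sigma_i(\mu_i+s)(Z_{p,i}-nx_i).$$

The last identity follows on subtracting $q(X-n)=O(\Delta)$ from its left side. Combining these with $\nu_i/(\nu_i+s)=1-s/(\nu_i+s)$ gives

$$\mathcal AW=sW+O(\Delta).$$

Let $\varphi(z)=\sqrt{n+z^2}$, which is convex and $1$-Lipschitz. The drift of $\varphi(W)$ is $\varphi'(W)\mathcal AW$ plus a nonnegative convexity term for each type of event, and $W\varphi'(W)\ge0$.

If $|W|>\sqrt n$, then $sW\varphi'(W)\ge c\sqrt n$. If $|W|\le\sqrt n$, then $\varphi''\ge c/\sqrt n$ within one jump of $W$. Decode completions move $W$ by amounts bounded away from zero, so their convexity terms contribute at least $c\Gamma/\sqrt n\ge c\sqrt n-C\Delta$. In both cases,

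$$\mathcal A\varphi(W)\ge c\sqrt n-C\Delta .$$

Since $\sup_t\mathbb E\varphi(W(t))<\infty$, the left side has time average zero. Hence $G\ge c\sqrt n$. ∎

## EC.6. Proof of Theorem 3

Under a decode-blind policy, the entire history of the prefill stage is independent of the decode clocks. Reveal that history at time $0$. Decode completions keep their intensities in the enlarged filtration, so Lemma EC.3 holds there when $M_t$ involves only decode completions. As before, assume $G\le nR^\star/2$.

Since $\beta>0$, we have $Z_d+X-Bn=Q_d-V=O(\Delta)$. Both $X(t+h)$ and the prefill completions in $(t,t+h]$ are now known at time $t$. Applying (EC.9) to $\Gamma$ gives

$$Z_d(t+h)+X(t+h)-Bn=A_t+M_t+\operatorname{err}(nh^2+Gh),$$

with $A_t$ known at time $t$. So (EC.11) holds, and $G\ge cn^{1/3}$.

If $I=1$, then (EC.2) gives $\Gamma=\nu_1(\rho Bn-\kappa X)+O(\Delta)$. The integral of $\Gamma$ is then known up to $\operatorname{err}(Gh)$, and the term $nh^2$ disappears. Taking $h=1$ gives $G\ge c\sqrt n$.

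If $\alpha>0$, let $S_{p,i}$ count class-$i$ prefill completions, and let $\tilde S_{d,i}$ be the compensated count of class-$i$ decode completions. By (EC.8) and variation of constants,

$$Z_{d,i}(t+1)=e^{-\nu_i}Z_{d,i}(t)+\int_t^{t+1}e^{-\nu_i(t+1-z)}\big(dS_{p,i}(z)-d\tilde S_{d,i}(z)\big)+\operatorname{err}(G).$$

Sum over $i$ and subtract $(B-1)n$. The left side becomes $\operatorname{err}(G)$ by (EC.8). The right side has the form $A_t+M_t+\operatorname{err}(G)$, so Lemma EC.3 with $h=1$ gives $G\ge c\sqrt n$. ∎
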